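# Minimal Regularization for Positive Unlabeled Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex positive unlabeled (PU) learning minimizes an empirical risk that can be unbounded from below, so its regularization parameter $\lambda$ is expected to play a critical role. In this work we determine how small $\lambda$ can be, for the double Hinge loss and a fixed Gaussian kernel. Let $m$ be the size of the smaller of the two training sets. We prove that the classifier is consistent for all distributions having a density with bounded support if and only if $\lambda\to0$ and $\log(1/\lambda)=o(\log m\,\log\log m)$. For an individual distribution satisfying mild regularity conditions, there is a sharp transition at $\lambda=m^{-(\log\log m)/(2\gamma)}$, where $\gamma$ is the growth rate of polynomials away from the region where the classes overlap. At this point the limiting error jumps from the Bayes error to the nearest neighbour error. The failure is not caused by memorization: training and test errors agree asymptotically, uniformly over all $\lambda>0$ and all feasible points of the dual problem. Consequently, $\lambda$ can be tuned without validation data.

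## 1 Introduction

Positive unlabeled (PU) learning is the problem of training a binary classifier from a sample of the positive class and an unlabeled sample. The works in [2], [3] showed that these data give an unbiased estimate of the risk, which is convex for suitable losses. Sansone, De Natale and Zhou [1] formulated the regularized problem in a reproducing kernel Hilbert space (RKHS). They also proposed USMO, an algorithm that solves its dual without storing the Gram matrix.

The ability to reach the optimum on large datasets raises several statistical questions:

- *Consistency.* The unbiased risk can diverge to $-\infty$ on the training data [4]. How small can $\lambda$ be before the optimum stops being a good classifier?
- *Overfitting.* When $\lambda$ is too small, what does the classifier do, and can this be seen on the training data?
- *Efficiency.* The function cache of USMO relies on the observation that few samples are non-bound. Is this true even when $\lambda$ is tiny?

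Existing consistency arguments require $\lambda$ to be at least of order $1/m$. In this work we show that, for the Gaussian kernel, every polynomial decay of $\lambda$ is admissible, and we give a necessary and sufficient condition. We also locate the transition for individual distributions, including the constant, and compute the error beyond it. The last two questions are answered through a single fact: the dual problem can never match the two samples too accurately, and this limits the complexity of every function that the solver can produce.

The rest of the paper is organized as follows. Section 2 discusses earlier work, and Section 3 recalls the optimization problem. Section 4 states the results, which are analyzed in Section 5. Section 6 gives examples and completes the proof of the necessary and sufficient condition.

## 2 Literature Review

Our results are related to the theory of supervised kernel machines, to approximation theory and to the analysis of PU learning. We consider each in turn.

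### 2.1 Comparison with supervised kernel machines

Sufficient conditions on $\lambda$ for the consistency of support vector machines (SVMs) are given in [10], [11]. The sharper ones use the fact that clipping the decision function to $[-1,1]$ never increases the Hinge loss. **This tool is not available for the unbiased PU risk**, which contains a linear term.

As $\lambda\to0$, a Gaussian SVM interpolates its training data. The works in [13], [14] study interpolation in Gaussian kernel regression, and [15] observes that interpolating classifiers tend to reproduce the conditional distribution of the labels, as the nearest neighbour rule does [12]. The underregularized PU classifier also reproduces this distribution, but it does so without interpolating.

### 2.2 Comparison with moment matching and extrapolation

The dual problem of [1] is a form of kernel mean matching with bounded weights [16]. A similar RKHS distance to a convex set is used in [17] to estimate the class prior. Upper bounds of order $m^{-1/2}$ on such distances are standard, whereas we need lower bounds at much smaller scales.

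We use three ideas from approximation theory:

- Functions in a smooth RKHS are very close to polynomials, which limits what they can fit at a given norm [18].
- Extremal bounded weights in a moment problem take only their extreme values [19].
- Stable extrapolation allows a polynomial degree that is logarithmic in the inverse noise level [20].

### 2.3 Theoretical studies about PU learning

Estimation error bounds for unbiased PU learning are proven in [3], [5], [6] for bounded or fixed function classes. The work in [6] also gives excess risk rates for a different, closed-form kernel classifier. For the related problem of label noise [7], the works in [8], [9] prove the consistency of regularized kernel rules when $\lambda$ decays more slowly than $1/m$. These last results hold for general universal kernels and need no density, but they do not say whether smaller values of $\lambda$ fail.

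The authors of [4] observed that flexible models make the unbiased risk negative and overfit, and proposed a non-negative correction. To the best of our knowledge, **no necessary and sufficient condition on the regularization of unbiased PU learning is known**.

## 3 PU Learning Formulation

Let $U$ be the distribution of $x\in\mathbb R^d$ and let $\eta(x)=\Pr(y=1\mid x)$. We write $\mu g=\int g\,d\mu$. The class prior $\pi=U\eta\in(0,1)$ is known, and $P=\eta U/\pi$ is the distribution of the positive class. Throughout the paper, **$U$ has a density and is supported in a ball** $\Omega=\{|x|\le R\}$. No smoothness is assumed.

The training data are two independent i.i.d. samples, $D_p$ of size $p$ from $P$ and $D_n$ of size $n$ from $U$. Their empirical measures are $P_p$ and $U_n$. Limits are taken along any sequence of pairs $(p,n)$ with $m=\min\{p,n\}\to\infty$, where $\lambda>0$ is a deterministic function of $(p,n)$ and the distribution is fixed. Random quantities converge in probability, and "with high probability" means with probability tending to one.

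Let $\mathcal H$ be the RKHS of $k(x,x')=e^{-|x-x'|^2/2}$, with norm $\|\cdot\|$. Any other fixed bandwidth reduces to this one by rescaling. Let $\psi(t)=\max\{0,(1+t)/2,t\}$ be the double Hinge loss of a negative sample. The problem of [1] is to minimize

$$\mathcal J(f)=U_n\psi(f)-\pi P_pf+\lambda\|w\|^2,\qquad f=w+\beta,\quad w\in\mathcal H,\ \beta\in\mathbb R. \tag{1}$$

The objective is convex, continuous and coercive. We denote by $f_\lambda$ any minimizer.

We rescale the dual variables of [1] as $s_u=2\lambda n\sigma_u$. A vector $s$ is *feasible* if $s\in[0,1]^n$ and $U_ns=\pi$. It defines the *residual*

$$h_s=\frac{\pi}{p}\sum_{x_i\in D_p}k(x_i,\cdot)-\frac1n\sum_{x_u\in D_n}s_uk(x_u,\cdot). \tag{2}$$

Stationarity of (1) states that, for some feasible $s$,

$$f_\lambda=\frac{h_s}{2\lambda}+\beta,\qquad s_u\in\partial\psi(f_\lambda(x_u))\quad\forall x_u\in D_n. \tag{3}$$

Thus $s_u$ equals $0$, $1/2$ or $1$ when $f_\lambda(x_u)$ lies in $(-\infty,-1)$, $(-1,1)$ or $(1,\infty)$, respectively. The *non-bound* samples are those with $s_u\notin\{0,1/2,1\}$, and they satisfy $f_\lambda(x_u)=\pm1$.

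Let $\mathcal F$ be the set of all functions $h_s/(2\lambda)+\beta$ with $s$ feasible, $\lambda>0$ and $\beta\in\mathbb R$. It contains every iterate of USMO, for every $\lambda$.

The classification error of $f$ is

$$L(f)=\pi+U\big[(1-2\eta)\mathbf 1\{f>0\}\big]=\pi+U\{f>0\}-2\pi P\{f>0\}. \tag{4}$$

Put $\nu=\min\{\eta,1-\eta\}$. The Bayes error is $L^*=U\nu$, and the limiting nearest neighbour error is $L_{NN}=2U[\eta(1-\eta)]$ [12]. The two differ unless $\eta\in\{0,1/2,1\}$ almost everywhere. We can now state the question: **for which sequences $\lambda$ does $L(f_\lambda)$ converge to $L^*$, and what happens for the others?**

## 4 Regularization Threshold

### 4.1 Extrapolation Rate

Let $S$ be the support of $P$. Let $E\subset S$ be the support of the measure $\nu U$, namely the region where the classes overlap. We write $\|Q\|_A=\sup_A|Q|$, and $Q$ always denotes a real polynomial.

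**Definition 1.** Assume $L^*>0$. The **extrapolation rate** $\gamma$ is the infimum of the numbers $c\ge0$ for which there is a constant $C$ such that

$$\|Q\|_S\le Ce^{c\deg Q}\,U(\nu|Q|)\qquad\forall Q. \tag{5}$$

**Definition 2.** A distribution with $L^*>0$ is **regular** if the following conditions hold:

- (R1) For every $\epsilon>0$ there is $C$ such that $\|Q\|_E\le Ce^{\epsilon\deg Q}\,U(\nu|Q|)$ for all $Q$.
- (R2) Some nonzero polynomial $q$ satisfies $q\ge0$ on $\{\eta=1\}$ and $q\le0$ on $\{\eta=0\}$, $U$-almost everywhere.

Condition (R1) is the Bernstein–Markov property [21]. The next lemma, proven in Section 5.1, makes these definitions concrete.

**Lemma 1.** *Assume $L^*>0$. Then,*

*(a) $\gamma<\infty$.*

*(b) Under (R1),*
$$\gamma=\sup_{\deg Q\ge1}\ \frac1{\deg Q}\log\frac{\|Q\|_S}{\|Q\|_E}. \tag{6}$$

*(c) Condition (R1) holds if the set where the density of $\nu U$ is positive is, up to a null set, a finite union of convex bodies. Condition (R2) holds if $\eta$ is continuous on the support of $U$.*

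The right-hand side of (6) is the supremum over $S$ of the Siciak extremal function of $E$. For $d=1$, this is the Green function of $\mathbb C\setminus E$ with pole at infinity.

### 4.2 Phase Transition

We measure the amount of regularization by

$$\kappa=\frac{\log(1/\lambda)}{\log m\,\log\log m}.$$

**Theorem 1.** *Assume $\lambda\to0$. Then, with the convention $1/0=\infty$,*

*(a) If $L^*>0$ and $\limsup\kappa<1/(2\gamma)$, then $L(f_\lambda)\to L^*$ and $\mathcal J(f_\lambda)\to L^*$.*

*(b) If the distribution is regular and $\liminf\kappa>1/(2\gamma)$, then $L(f_\lambda)\to L_{NN}$ and $\mathcal J(f_\lambda)\to-\infty$.*

*(c) The conclusion of (b) holds for every distribution if $\log(1/\lambda)\ge c\,m^{1/d}\log m$ for some $c>0$.*

*(d) For every distribution, $L(f_\lambda)\le U(3\nu-4\nu^2)+o_P(1)\le 3L^*+o_P(1)$.*

The constant has a simple interpretation. Where $\eta=1$, large positive values of $f$ have no expected cost, but they multiply a sampling fluctuation of size $m^{-1/2}$. Where the classes overlap, large values are costly. A polynomial of degree $N$ can be $e^{\gamma N}$ times larger on the first region than on the second. Exploiting the fluctuation therefore becomes profitable at $N\approx(\log m)/(2\gamma)$. Such a function has squared norm about $N^N$, and the threshold is $\lambda\approx N^{-N}$.

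**Theorem 2.** *We have $L(f_\lambda)\to L^*$ for every distribution having a density with bounded support if and only if*
$$\lambda\to0\qquad\text{and}\qquad\log(1/\lambda)=o(\log m\,\log\log m).$$

### 4.3 Training Error and Non-Bound Set

The class $\mathcal F$ depends on the data and has about $n$ free parameters. Nevertheless, it cannot memorize either sample.

**Theorem 3.** *For every bounded measurable function $g$,*
$$\sup_{f\in\mathcal F,\ I}\Big(\big|(U_n-U)(g\mathbf 1\{f\in I\})\big|+\big|(P_p-P)(g\mathbf 1\{f\in I\})\big|\Big)\to0,$$
*where $I$ ranges over all intervals. Moreover, $\sup_{f\in\mathcal F,\,t\in\mathbb R}U_n\{f=t\}\to0$.*

Two consequences follow. First, **the optimal non-bound set has size $o_P(n)$, uniformly over $\lambda>0$**, which supports the function cache of [1].

Second, consider the training error $\hat L(f)=\pi+U_n\{f>0\}-2\pi P_p\{f>0\}$. By (4), $\sup_{f\in\mathcal F}|\hat L(f)-L(f)|\to0$. Take any collection of solutions or intermediate iterates that includes $f_{1/m}$, which is consistent by Theorem 2. Then **selecting the member with the smallest training error is consistent**. For a supervised Gaussian SVM, the same rule would select an interpolating solution whenever one is in the collection.

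## 5 Theoretical Analysis

### 5.1 Polynomial Approximation

We use two published results. The first is the Remez inequality of Brudnyi and Ganzburg [22]. Let $K\subset\mathbb R^d$ be a convex body, let $A\subset K$ have volume $\theta\operatorname{vol}(K)>0$, and let $\deg Q\le N$. Then

$$\|Q\|_K\le T_N\!\left(\frac{1+(1-\theta)^{1/d}}{1-(1-\theta)^{1/d}}\right)\|Q\|_A\le\Big(\frac{4d}{\theta}\Big)^N\|Q\|_A, \tag{7}$$

where $T_N$ is the Chebyshev polynomial.

The second is the Vapnik–Chervonenkis inequality [23, Sec. 8.3]. For a fixed measurable $g$ with $0\le g\le1$, let $\Delta_N(g)$ be the supremum of $|(U_n-U)(g\mathbf 1_A)|+|(P_p-P)(g\mathbf 1_A)|$ over the sets $A=\{Q>0\}$ and $A=\{Q\ge0\}$ with $\deg Q\le N$. These sets have VC dimension $O((N+1)^d)$, so

$$\mathbb E\,\Delta_N(g)\le C\sqrt{(N+1)^d/m}. \tag{8}$$

The cited inequality gives (8) when $g$ is an indicator. The general case follows by integrating over the level sets of $g$.

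*Proof of Lemma 1.* Choose $\theta>0$ such that every set of volume at most $\theta\operatorname{vol}(\Omega)$ has $\nu U$-measure at most $L^*/2$. For $Q$ of degree $N\ge1$, inequality (7) shows that $\{x\in\Omega:|Q|\le(\theta/4d)^N\|Q\|_\Omega\}$ is such a set. Hence $U(\nu|Q|)\ge\frac{L^*}{2}(\theta/4d)^N\|Q\|_\Omega$, which proves (a).

Concerning (b), condition (R1) immediately gives that $\gamma$ is at most the supremum in (6). For the converse, apply (5) to $Q^j$, use $U(\nu|Q^j|)\le\|Q\|_E^j$, and let $j\to\infty$.

Concerning (c), let $K$ be one of the convex bodies and let $\theta>0$ be small. The density of $\nu U$ exceeds some $b>0$ outside a fraction $\theta$ of $K$. By Markov's inequality, $|Q|\le U(\nu|Q|)/(b\theta\operatorname{vol}K)$ outside a fraction $2\theta$ of $K$. Apply the first inequality in (7). The argument of $T_N$ tends to $1$ as $\theta\to0$, and $T_N(y)\le e^{N\operatorname{arccosh}y}$, so (R1) follows.

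Finally, if $\eta$ is continuous, then $\{\eta=0\}$ and $\{\eta=1\}$ are disjoint compact subsets of the support. The Weierstrass theorem gives (R2). ∎

Let $\varphi(x)=e^{-|x|^2/2}$. The functions $x^\alpha\varphi(x)/\sqrt{\alpha!}$ form an orthonormal basis of $\mathcal H$ [24]. In particular, $\mathcal H$ is dense in $C(\Omega)$ and in $L^1(U)$.

**Lemma 2.** *Let $\omega_N=(e^{R^2}/\sqrt N)^N$, with $N\ge4$. Then,*

*(a) The Taylor polynomial $w_N$ of degree $N$ of any $w\in\mathcal H$ satisfies $\|w-w_N\|_\Omega\le\omega_N\|w\|$.*

*(b) If $\deg Q\le N$, then $\|Q\varphi\|\le(C\sqrt N)^N\|Q\|_\Omega$, where $C$ depends only on $d$ and $R$.*

*Proof.* By the basis expansion and the Cauchy–Schwarz inequality, $w$ extends to an entire function on $\mathbb C^d$ with $|w(z)|\le\|w\|e^{|z|^2}$. For $x\in\Omega$, apply Cauchy's estimate to $t\mapsto w(tx)$ on the circle $|t|=\sqrt N$. The Taylor term of degree $j$ is at most $\|w\|e^{R^2N}N^{-j/2}$. Summing over $j>N$ proves (a).

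If $Q=\sum c_\alpha x^\alpha$, then $\|Q\varphi\|^2=\sum c_\alpha^2\alpha!\le N^N(\sum|c_\alpha|)^2$. Expand $Q$ in products of Chebyshev polynomials on a cube centered at $0$ and contained in $\Omega$. There are at most $(N+1)^d$ coefficients, each at most $2^d\|Q\|_\Omega$. The absolute values of the monomial coefficients of $T_j$ sum to at most $3^j$. Hence $\sum|c_\alpha|\le C^N\|Q\|_\Omega$, which proves (b). ∎

### 5.2 Size of the Residual

The central quantity is

$$\rho=\sup_{\|g\|\le1}\big\{\pi P_pg-U_ng_+\big\}\in[0,1], \tag{9}$$

where $g_+=\max\{g,0\}$. It depends on the data, but not on $\lambda$. We first show that a lower bound on $\rho$ prevents the functions in $\mathcal F$ from being flat.

**Lemma 3.** *Assume $\rho>0$ and let $f=w+\beta\in\mathcal F$, with $w=h_s/(2\lambda)$. Then $\|h_s\|\ge\rho$. Moreover, for all $N\ge4$, $\epsilon\ge\omega_N$ and $t\in\mathbb R$,*
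$$\operatorname{vol}\{x\in\Omega:|f(x)-t|\le\epsilon\|w\|\}\le4d\operatorname{vol}(\Omega)\,(8\epsilon/\rho)^{1/N}.$$

*Proof.* For $g\in\mathcal H$ we have $\langle h_s,g\rangle=\pi P_pg-U_n(sg)\ge\pi P_pg-U_ng_+$. This gives $\|h_s\|\ge\rho$.

The measures $\pi P_p$ and $sU_n$ both have mass $\pi$. Taking $g=h_s$ therefore gives $\|h_s\|^2\le\pi(\max_\Omega h_s-\min_\Omega h_s)$, and so $\max_\Omega f-\min_\Omega f\ge\rho\|w\|$.

We may assume $8\epsilon\le\rho$, since otherwise the claim is trivial. By Lemma 2(a), the polynomial $Q=w_N+\beta-t$ satisfies $\|Q\|_\Omega\ge\rho\|w\|/4$. It also satisfies $|Q|\le2\epsilon\|w\|$ on the set in the statement. The claim follows from (7). ∎

The next lemma bounds $\rho$ from below for every distribution. Its proof looks for a small ball containing either a cluster of positive samples or no unlabeled samples.

**Lemma 4.** *For every $c>0$, with high probability, $\log(1/\rho)\le c\,m^{1/d}\log m$.*

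*Proof.* Fix $\epsilon>0$ and a small $a\in(0,c)$. Let $j$ be the least odd integer with $j\ge am^{1/d}$, and put $r=2R/j$. Then $mr^d\to A=(2R/a)^d$.

The function $F(t)=\sin(j\arcsin t)/(jt)$ is an even polynomial of degree $j-1$. It satisfies $|F(t)|\le\min\{1,1/(j|t|)\}$ on $[-1,1]$, and $F(t)\ge1/2$ for $|t|\le1/j$. For $z\in\Omega$, define the polynomial $b_z(x)=F(|x-z|/2R)^{2d}$, of degree at most $N=2dj$. On $\Omega$ we have

$$0\le b_z(x)\le\min\{1,(r/|x-z|)^{2d}\},$$

and $b_z\ge4^{-d}$ on the part of $\Omega$ in the ball $B(z,r)$. Testing (9) with $b_z\varphi$ and using Lemma 2(b), we get

$$\rho\,(C\sqrt N)^N\ge c_0P_p(B(z,r))-U_nb_z,\qquad c_0=\pi4^{-d}e^{-R^2/2}. \tag{10}$$

Note that $N\log(C\sqrt N)=(a+o(1))m^{1/d}\log m$. It is thus enough to show that, with limiting probability at least $1-3\epsilon$, some $z$ makes the right-hand side of (10) at least $1/m$.

By the Lebesgue differentiation theorem, there is a constant $M$, depending only on the distribution, such that infinitely many $z\in\Omega$ have the following properties:

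- $U(B(z,t))\le Mt^d$ for all $t>0$;
- $U(B(z,t))/t^d$ and $P(B(z,t))/t^d$ converge as $t\to0$, and the second limit is at least $1/M$.

For such $z$ and any $\Lambda\ge1$, summation over dyadic shells gives

$$U\big[b_z\mathbf 1\{|x-z|>\Lambda r\}\big]\le2^{d+1}Mr^d\Lambda^{-d},\qquad Ub_z\le2^{d+2}Mr^d. \tag{11}$$

Fix $\ell$ distinct such points $z_1,\dots,z_\ell$. By splitting the sequence of sample sizes in two, we may assume that one of the following cases always holds.

*Case 1: $p\le n$.* Choose $K$ with $c_0K>1+2^{d+2}MA/\epsilon$. The numbers of positive samples in the balls $B(z_i,r)$ converge jointly to independent Poisson variables with means at least $A/M$. If $\ell$ is large, then with limiting probability at least $1-\epsilon$ one of the balls contains at least $K$ positive samples.

Let $z$ be the center of the first such ball. It is independent of $D_n$. By (11) and Markov's inequality, $U_nb_z\le2^{d+2}Mr^d/\epsilon$ with probability at least $1-\epsilon$. On these events, the right-hand side of (10) is at least $1/m$ for large $m$.

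*Case 2: $n<p$.* Choose $\Lambda\ge1$ with $2^{d+4}M^2/(c_0\Lambda^d)<\epsilon$. The numbers of unlabeled samples in the balls $B(z_i,\Lambda r)$ converge jointly to independent Poisson variables with means at most $MA\Lambda^d$. If $\ell$ is large, then with limiting probability at least $1-\epsilon$ one of the balls is empty. Let $z$ be the center of the first empty ball.

Condition on which ball, if any, contains each unlabeled sample. A sample in one of the other balls has $b_z=O(r^{2d})$. A sample outside all balls has a conditional law bounded by $2U$ restricted to $\{|x-z|>\Lambda r\}$, for large $m$. By (11), the conditional mean of $U_nb_z$ is at most $2^{d+2}Mr^d\Lambda^{-d}+O(r^{2d})$. Hence $U_nb_z\le c_0r^d/(4M)$, except with limiting probability at most $\epsilon$.

The point $z$ is independent of $D_p$, and $P(B(z,r))\ge3r^d/(4M)$ for large $m$. By Chebyshev's inequality, $P_p(B(z,r))\ge r^d/(2M)$, except with limiting probability at most $12M/A$. On these events, the right-hand side of (10) is at least $c_0r^d/(4M)$. It suffices to take $a$ so small that $A>\max\{12M/\epsilon,\,4M/c_0\}$. ∎

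When $\gamma>0$, a much larger residual comes from the fluctuations on $\{\eta=1\}$.

**Lemma 5.** *Let the distribution be regular and let $0<c<\gamma$. Then, with high probability,*
$$\log(1/\rho^2)\le\frac{1}{2c}\log m\,\log\log m.$$

*Proof.* Fix $c'\in(c,\gamma)$. We call a nonconstant polynomial *steep* if $\|Q\|_S=1$ and $\|Q\|_E<e^{-c'\deg Q}$. Its *peak set* is $\{x\in S:Q(x)^2=1\}$, which is compact and has zero volume. By (6), a steep polynomial $Q_1$ exists.

We first construct steep polynomials $Q_1,\dots,Q_\ell$ with pairwise disjoint peak sets, for any $\ell$. Given $Q_1,\dots,Q_{i-1}$, let $W=\prod_{j<i}(1-Q_j^2)$. For each $\theta>0$, the open set $\{|Q_1|>1-\theta\}$ meets $S$, so it has positive $P$-measure. It therefore contains a point of $S$ where $W\ne0$. It follows that $\|WQ_1^t\|_S^{1/t}\to1$ as $t\to\infty$, while $\|WQ_1^t\|_E\le\|W\|_E\|Q_1\|_E^t$. For large $t$, the polynomial $Q_i=WQ_1^t/\|WQ_1^t\|_S$ is steep, and it vanishes on the previous peak sets.

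With $q$ from (R2), define

$$t_i=\Big\lceil\frac{\log m}{4c'\deg Q_i}\Big\rceil,\qquad g_i=q\,Q_i^{2t_i}\varphi,\qquad\chi_i=g_i\mathbf 1\{\eta=1\}.$$

By steepness, $\|g_i\|_E=O(m^{-1/2-\epsilon})$ for some $\epsilon>0$. The polynomial $qQ_i^{2t_i}$ has degree $(1/(2c')+o(1))\log m$ and is bounded on $\Omega$ by $e^{O(\log m)}$. Lemma 2(b) then gives

$$\log\|g_i\|\le\Big(\frac1{4c'}+o(1)\Big)\log m\,\log\log m. \tag{12}$$

Almost surely, every sample with $0<\eta<1$ lies in $E$, and no positive sample has $\eta=0$. Moreover, (R2) gives $g_i\ge0$ at the samples with $\eta=1$, and $g_i\le0$ at those with $\eta=0$. Consequently,

$$\pi P_pg_i-U_n(g_i)_+\ge X_i-O(m^{-1/2-\epsilon}),\qquad X_i=\pi P_p\chi_i-U_n\chi_i. \tag{13}$$

Since $\pi P=U$ on $\{\eta=1\}$, we have $\mathbb EX_i=0$ and

$$\operatorname{Cov}(X_i,X_j)=\Big(\frac\pi p+\frac1n\Big)U(\chi_i\chi_j)-\Big(\frac1p+\frac1n\Big)U\chi_i\,U\chi_j. \tag{14}$$

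Put $v_i^2=U\chi_i^2$ and $O_i(\theta)=\{x\in S:|Q_i(x)|\ge1-\theta\}$. For small $\theta$, this set has positive $P$-measure and is disjoint from $E$. Hence $\eta=1$ on it $P$-almost everywhere, and $v_i\ge C_\theta(1-\theta)^{2t_i}$ with $C_\theta>0$. Since $\theta$ is arbitrary, $v_i\ge m^{-o(1)}$.

The set $\{\eta=1\}$ is contained in $S$ up to a $U$-null set. So, almost everywhere, $\chi_i$ is bounded uniformly in $m$, and outside $O_i(\theta)$ it is at most $C(1-\theta)^{2t_i}$, a negative power of $m$. Thus $\chi_i/v_i\to0$ in $L^2(U)$ outside $O_i(\theta)$, for every fixed $\theta$.

As $\theta\to0$, the sets $O_i(\theta)$ decrease to the peak sets. They become pairwise disjoint and their $U$-measures vanish. By the Cauchy–Schwarz inequality,

$$U\chi_i/v_i\to0,\qquad U(\chi_i\chi_j)/(v_iv_j)\to0\quad(i\ne j).$$

By (14), the vector with entries $X_i/(v_i\sqrt{\pi/p+1/n})$ has covariance tending to the identity. It is a sum of independent terms, each of size at most $m^{-1/2+o(1)}$. By the Lindeberg theorem, it converges to a standard Gaussian vector in $\mathbb R^\ell$.

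Hence, with limiting probability $1-\Phi(1)^\ell$, where $\Phi$ is the standard normal distribution function, one of its entries exceeds $1$. For that index, $X_i\ge m^{-1/2-o(1)}$, so (13) gives $\rho\ge1/(m\|g_i\|)$ for large $m$. The claim follows from (12), because $c<c'$ and $\ell$ is arbitrary. ∎

### 5.3 Absence of Memorization

*Proof of Theorem 3.* We may assume $0\le g\le1$. Fix $a>0$ and let $N=\lceil am^{1/d}\rceil$. By Lemma 4, $\rho\ge N^{-N/4}$ with high probability. We work on this event.

For $f=w+\beta\in\mathcal F$, put $e=\omega_N\|w\|$ and $Q=w_N+\beta$. By Lemma 3 with $\epsilon=2\omega_N$, every band $\{x\in\Omega:|f-t|\le2e\}$ has volume at most $CN^{-1/4}$. By absolute continuity, its $U$- and $P$-measures are at most some deterministic $\theta_N\to0$, uniformly in $f$ and $t$.

On $\Omega$, Lemma 2(a) gives

$$\{Q>t+e\}\subset\{f>t\}\subset\{f\ge t\}\subset\{Q\ge t-e\}.$$

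The two outer sets differ by a subset of the band. Thus each of the two deviations in the statement is at most $\Delta_N(g)+\theta_N$ when $I$ is a half-line, and at most twice this for any interval. By (8), $\limsup\mathbb E\Delta_N(g)\le Ca^{d/2}$. Since $a$ is arbitrary, the first claim follows.

The second claim follows by taking $g=1$ and $I=\{t\}$, because $U\{f=t\}\le\theta_N$. ∎

### 5.4 Limiting Error

We next show that the dual weights reproduce $\eta$ on average, however fast $\lambda$ vanishes. Define $\bar s=\frac12(\mathbf 1\{f_\lambda>-1\}+\mathbf 1\{f_\lambda>1\})$.

**Lemma 6.** *If $\lambda\to0$, then $U(g\bar s)\to U(g\eta)$ for every bounded measurable $g$.*

*Proof.* Write $f=f_\lambda=w+\beta$ and take $s$ from (3). Since $0<\pi<1$, some $s_u$ is positive and some is less than $1$. So $f\ge-1$ at one sample and $f\le1$ at one sample, which gives $|\beta|\le1+\|w\|$. Moreover, (3) implies

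$$s_uf(x_u)\ge f(x_u)_+-\tfrac12\ge\eta(x_u)f(x_u)-\tfrac12.$$

Let $\xi$ be the function (2) with $s_u$ replaced by $\eta(x_u)$. It has mean zero and $\mathbb E\|\xi\|^2\le2/m$. Thus $\zeta=\|\xi\|+|\pi-U_n\eta|\to0$. Using $U_ns=\pi$, we obtain

$$2\lambda\|w\|^2=\pi P_pf-U_n(sf)\le\langle\xi,w\rangle+\beta(\pi-U_n\eta)+\tfrac12\le\zeta\|w\|+\tfrac32.$$

Multiplying by $2\lambda$ gives $\|h_s\|^2\le\zeta\|h_s\|+3\lambda$, so $\|h_s\|\to0$. For $g\in\mathcal H$ it follows that

$$U_n(sg)=\pi P_pg-\langle h_s,g\rangle\to\pi Pg=U(g\eta).$$

Now $s_u=\bar s(x_u)$ unless $f(x_u)=\pm1$. By Theorem 3, these exceptions are a vanishing fraction of the sample, and $U_n(g\bar s)-U(g\bar s)\to0$. This proves the claim for $g\in\mathcal H$. The general case follows from the density of $\mathcal H$ in $L^1(U)$. ∎

**Lemma 7.** *Assume that $\lambda\to0$ and that, for some $\theta>0$, $\rho^2\ge\lambda^{1-\theta}$ with high probability. Then $L(f_\lambda)\to L_{NN}$ and $\mathcal J(f_\lambda)\to-\infty$.*

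*Proof.* Let $N\ge4$ be minimal with $\omega_N\le\lambda$. Then $N=o(\log(1/\lambda))$. Take $\epsilon=2\lambda/\rho$, so that $\epsilon\ge\omega_N$ and $\epsilon\|w\|\ge1$. Lemma 3 gives, with high probability,

$$\operatorname{vol}\{x\in\Omega:|f_\lambda|\le1\}\le C(16\lambda^\theta)^{1/N}\to0.$$

Outside this set, $\bar s=\mathbf 1\{f_\lambda>0\}$. By (4) and Lemma 6, $L(f_\lambda)\to\pi+U[(1-2\eta)\eta]=L_{NN}$.

For the second claim, use $\psi(t)\le t_++1/2$ and evaluate (1) at $\rho g/(2\lambda)$, where $g$ approaches the supremum in (9). This gives $\mathcal J(f_\lambda)\le1/2-\rho^2/(4\lambda)\to-\infty$. ∎

We can now prove the main result.

*Proof of Theorem 1.* For statement (b), choose $c\in(0,\gamma)$ with $1/(2c)<\liminf\kappa$. Lemma 5 then verifies the hypothesis of Lemma 7. For statement (c), Lemma 4 with constant $c/4$ verifies it with $\theta=1/2$.

Concerning (d), note that $\mathbf 1\{f_\lambda>0\}\le2\bar s$ and $\mathbf 1\{f_\lambda\le0\}\le2(1-\bar s)$. By Lemma 6,

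$$L(f_\lambda)-L^*\le2U[(1-2\eta)_+\bar s]+2U[(2\eta-1)_+(1-\bar s)]\to2U[\nu(1-2\nu)].$$

It remains to prove (a). Let $\tilde\psi(x,t)=\psi(t)$ for $x\in S$, and $\tilde\psi(x,t)=\min\{\psi(t),1\}$ otherwise. Define

$$\mathcal R(f)=U\tilde\psi(\cdot,f)-\pi Pf,\qquad\hat{\mathcal R}(f)=U_n\tilde\psi(\cdot,f)-\pi P_pf.$$

Both functionals are $2$-Lipschitz for $\|\cdot\|_\Omega$, and $\mathcal J(f)\ge\hat{\mathcal R}(f)+\lambda\|w\|^2$.

On $S$, the conditional risk at $f(x)=t$ is

$$\psi(t)-\eta t=\eta\psi(-t)+(1-\eta)\psi(t)\ge\nu\max\{1,|t|\}.$$

It is also at least $1/2+t(1/2-\eta)$, hence at least $1/2$ when $t$ has the wrong sign. Outside $S$ we have $\eta=0$ almost everywhere, and the same two conclusions hold for $\tilde\psi$. As in the usual calibration argument [11], integration gives

$$\mathcal R(f)\ge U(\nu|f|),\qquad0\le L(f)-L^*\le2(\mathcal R(f)-L^*). \tag{15}$$

Choose $\kappa_1>\limsup\kappa$ and $c>\gamma$ with $c\kappa_1<1/2$. Let $N=\lceil\kappa_1\log m\rceil$ and $\Delta=\Delta_N(\mathbf 1_S)+\Delta_N(\mathbf 1_{S^c})$. We have $\log(1/\omega_N^2)=(\kappa_1+o(1))\log m\log\log m$. Together with (8), this gives

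$$\omega_N^2/\lambda\to0,\qquad e^{cN}\Delta=O_P\big(m^{c\kappa_1-1/2}(\log m)^{d/2}\big)\to0. \tag{16}$$

Let $\deg Q\le N$. Write each expectation in $\mathcal R(Q)$ and $\hat{\mathcal R}(Q)$ as an integral over level sets. Since $\psi$ is nondecreasing, these are sets $\{Q>t\}$ intersected with $S$ or $S^c$. Using also (5) and (15), we get

$$|\hat{\mathcal R}(Q)-\mathcal R(Q)|\le\Delta(2+3\|Q\|_S)\le2\Delta+\Delta'\mathcal R(Q),\qquad\Delta'=3Ce^{cN}\Delta\to0.$$

Apply this to $Q=w_N+\beta$, where $f_\lambda=w+\beta$. On the event $\Delta'\le1$, Lemma 2(a) gives

$$\begin{aligned}\mathcal J(f_\lambda)&\ge(1-\Delta')\mathcal R(f_\lambda)-2\Delta-4\omega_N\|w\|+\lambda\|w\|^2\\&\ge(1-\Delta')\mathcal R(f_\lambda)-2\Delta-4\omega_N^2/\lambda.\end{aligned} \tag{17}$$

On the other hand, the Bayes classifier with values $\pm1$ has risk $U\psi(f)-\pi Pf=L^*$. By density in $L^1(U)$, for every $\epsilon>0$ some fixed $f_0\in\mathcal H$ has risk at most $L^*+\epsilon$. The law of large numbers and $\lambda\to0$ give

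$$\mathcal J(f_\lambda)\le\mathcal J(f_0)\le L^*+\epsilon+o_P(1).$$

Combining this with (16), (17) and $\mathcal R\ge L^*$, we obtain that $\mathcal R(f_\lambda)$ and $\mathcal J(f_\lambda)$ both converge to $L^*$. By (15), so does $L(f_\lambda)$. ∎

## 6 Examples

We consider two families of distributions, which show that both conditions in Theorem 2 are necessary.

**A small overlap inside the positive class.** Let $U$ be uniform on the unit ball. Let $\eta=1/3$ for $|x|\le a$ and $\eta=1$ elsewhere, where $0<a<1$. This distribution is regular, by Lemma 1(c) and with $q=1$.

Restrict a polynomial of degree $N$ to lines through the origin. Chebyshev's extremal property gives $\|Q\|_S\le T_N(1/a)\|Q\|_E$, with equality when $Q$ is $T_N$ of the first coordinate divided by $a$. By (6), $\gamma=\operatorname{arccosh}(1/a)$. For $\lambda=m^{-\kappa\log\log m}$ with constant $\kappa>0$, Theorem 1 gives

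$$L(f_\lambda)\to\begin{cases}a^d/3&\text{if }\ 2\kappa\operatorname{arccosh}(1/a)<1,\\[2pt]4a^d/9&\text{if }\ 2\kappa\operatorname{arccosh}(1/a)>1.\end{cases} \tag{18}$$

Thus a smaller overlap requires more regularization. With no overlap at all, Theorem 1(d) gives consistency for every sequence $\lambda\to0$.

**A concentrated distribution.** Let $\lambda\ge\lambda_0>0$ and let $U$ be uniform on a ball of radius $R<\lambda_0$. Let $\eta$ be the indicator of one third of the ball, so that $\pi=1/3$ and $L^*=0$.

By (2) and (3), $\|w\|\le1/(3\lambda_0)$. Since $\|k(x,\cdot)-k(x',\cdot)\|\le|x-x'|$, the function $f_\lambda$ varies by less than $1$ on $\Omega$. Some $s_u$ is smaller than $1/2$, so $f_\lambda(x_u)\le-1$. Hence $f_\lambda<0$ on $\Omega$ and $L(f_\lambda)=1/3$.

*Proof of Theorem 2.* Assume $\lambda\to0$ and $\kappa\to0$. If $L^*>0$, consistency follows from Lemma 1(a) and Theorem 1(a). If $L^*=0$, it follows from Theorem 1(d).

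Conversely, if $\lambda\not\to0$, the second example is inconsistent along a subsequence. If $\lambda\to0$ but $\kappa\ge\kappa_0>0$ along a subsequence, take the first example with $2\kappa_0\operatorname{arccosh}(1/a)>1$. By Theorem 1(b), the error converges to $4a^d/9>L^*$ along that subsequence. ∎

## 7 Conclusions

In this work we obtained the exact condition on $\lambda$ under which Gaussian kernel PU learning is consistent for all distributions having a density with bounded support. For regular distributions with $\gamma>0$, we located the transition from the Bayes error to the nearest neighbour error. We also showed that the dual problem cannot memorize its training data at any level of regularization.

The results are asymptotic and assume a fixed dimension, a fixed bandwidth and a known class prior. Since the threshold involves $\log\log m$, lower-order terms may matter at practical sample sizes, and we report no experiments. The critical case $\kappa\to1/(2\gamma)$ remains open. So does the exact location of the transition for irregular distributions and for $\gamma=0$.
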